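\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\br}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\title{\bfseries Certifying Convex Equilibrium Potentials on the Ball:\\
The Optimal Gap Exponent under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A nonnegative softplus equilibrium network is certified as an approximate Monge--Amp\`ere solution by bounding its residual and its boundary error uniformly. We study the worst-case cost of this task in terms of $M=\max\{2,K_A/\delta\}$, where $K_A$ bounds the input weights and $\delta$ is the contraction gap. The domain is the unit ball in a fixed dimension $n\ge2$, the parameters are rational and the data are rational polynomials. Both errors can be enclosed to $p$ bits in time $M^{(n-1)/2}$ times a polynomial in $p$ and the input length. The method covers the ball by thin ellipsoids on which the potential is holomorphic. In the other direction, we construct networks that fold the sphere using only nonnegative recurrent weights. They make it NP-hard to tell whether both errors are at most $0.01$ or both are at least $100$, already for constant data on the disk. Under the Strong Exponential Time Hypothesis (SETH), no deterministic algorithm has an exponent below $(n-1)/2$. For the size of covers by boxes, simplices or ellipsoids carrying polynomial approximations of polylogarithmic degree, this exponent is optimal unconditionally.
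\end{abstract}

\section{Introduction}

Let $B_1\subset\R^n$ be the open unit ball, with $n\ge2$ fixed, and consider the convex solution of
\begin{equation}\label{eq:pde}
\det D^2u^*=f\quad\text{in }B_1,\qquad u^*=g\quad\text{on }\partial B_1.
\end{equation}
\citet{vln} approximate it by equilibrium potentials
\begin{equation}\label{eq:model}
z^*(x)=\phi(Wz^*(x)+Ax+b),\qquad u_\theta(x)=w^\top z^*(x)+a^\top x+c,
\end{equation}
where $\phi(t)=\log(1+e^t)$, $W\ge0$, $w\ge0$ and $\norm W_\infty\le q=1-\delta<1$. They certify a trained potential by bounding
\begin{equation}\label{eq:errors}
R=\max_{\overline B_1}|\det D^2u_\theta-f|,\qquad B_\partial=\max_{\partial B_1}|u_\theta-g|.
\end{equation}
For a smooth solution on the disk, these numbers give $\norm{u_\theta-u^*}_\infty\le B_\partial+\sqrt R/2$. Their bounds come from interval arithmetic on a complete cover, which has thousands of boxes for a network with twelve neurons. We ask how far any method can reduce this cost.

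The relevant scale is $M=\max\{2,K_A/\delta\}$, where $K_A$ is the largest Euclidean norm of a row of $A$. A neuron can switch over a distance $1/M$. A cover on whose boxes the state is nearly constant can therefore need order $M^n$ boxes (Remark~\ref{rem:boxes}).

Convexity suggests that much less might suffice. A single value of the equilibrium can be computed in time polynomial in the bit length of the parameters, however small $\delta$ is (Lemma~\ref{lem:evaluate}). Moreover, each preactivation changes sign at most twice along a line. This rules out the rapid oscillation that makes unconstrained networks hard to verify with a single input.

We show that the exponent is $(n-1)/2$, assuming SETH for the lower bound. For rational parameters and polynomial data, Theorem~\ref{thm:upper} encloses $R$ and $B_\partial$ in time
\begin{equation}\label{eq:cost}
L^{C}M^{(n-1)/2},
\end{equation}
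where $L$ counts the input bits and the requested bits of accuracy, and $C$ depends only on $n$. The potential turns out to be holomorphic on long thin ellipsoids that follow the switching surfaces of its neurons. An estimate of Monge--Amp\`ere mass along these surfaces bounds the number of ellipsoids needed.

The main construction gives the converse. Although a convex network cannot fold a line, it can fold a sphere, because a linear function restricted to a sphere supplies the missing concavity. Magnifying by a factor $Q$ exposes about $Q^{n-1}$ cases and multiplies $M$ by about $Q^2$. Iterating this step encodes a Boolean formula in $N$ variables in a network with $M$ close to $2^{2N/(n-1)}$ (Theorem~\ref{thm:reduction}).

Certification is thus NP-hard already on the disk with $f=1$ and $g=1/2$. Under SETH, the exponent in \eqref{eq:cost} cannot be lowered. On the disk with $K_A=1$, the optimal power of the gap is then $\delta^{-1/2}$. The same networks give an unconditional lower bound on the size of polynomial covers.

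\subsection{Related work}

\paragraph{Certification of neural PDE approximations.}
The model, the certification problem and the resolvent cancellation used below are due to \citet{vln}, who do not bound the size of their covers. For explicit networks, rigorous residual or norm bounds are developed by \citet{eiras}, \citet{haugen} and \citet{grundler}. Local Taylor polynomials with remainder bounds are a standard tool of validated numerics \citep{makino}. \citet{borisevich} studies the bit complexity of inference and training for equilibrium networks under quantitative promises. Our question concerns a supremum over the whole domain.

\paragraph{Hardness of verification.}
ReLU networks with signed weights are NP-hard to verify even with one input \citep{froese,bournez}. For the input convex networks of \citet{amos}, computing Euclidean Lipschitz constants is hard when the dimension is part of the input \citep{dewasurendra,das}. These are the closest lower bounds. The first group uses negative hidden weights and the second uses growing dimension. Our construction uses neither, and its exponent is matched by an algorithm. We know of no earlier NP-hardness result for verifying input convex networks in fixed dimension.

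\paragraph{Convex approximation and folding.}
The exponent $(n-1)/2$ is familiar from the approximation of convex bodies by polytopes \citep{dudley,bronshteyn}. Our local norm is modeled on Dikin ellipsoids \citep{nesterov}, and the packing argument is in the spirit of \citet{abdelkader}. Repeated folding is a standard source of complexity in deep networks \citep{telgarsky}. Its relation to the parabola is used by \citet{yarotsky}, and its relation to the circle by \citet{bental}. We add an inversion between successive folds, which keeps the weights nonnegative in every dimension.

\subsection{Organization and scope}
Section~\ref{sec:prelim} fixes the computational problem. Section~\ref{sec:metric} introduces the local norm and bounds its volume, and Section~\ref{sec:upper} states the resulting algorithmic bound. Section~\ref{sec:lower} gives the folding construction and the lower bounds. The appendices supply the remaining proofs. All statements concern the worst case over fixed networks in fixed dimension, and no experiments are reported.

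\section{Assumptions, notation and the certification problem}\label{sec:prelim}

The network \eqref{eq:model} has $m$ hidden units and satisfies
\begin{equation}\tag{H}\label{eq:H}
W\ge0,\qquad w\ge0,\qquad\norm W_\infty\le q=1-\delta,\qquad0<\delta<1.
\end{equation}
Here $\norm W_\infty$ is the largest row sum, and vector inequalities are entrywise. We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors, $t_+=\max\{t,0\}$ and $\br t=\sqrt{1+t^2}$. The letter $C$ denotes positive constants depending only on $n$.

Put $s=Wz^*+Ax+b$, $\Psi=\operatorname{diag}\phi'(s)$, $\gamma=\phi''(s)$ and $S=(I-\Psi W)^{-1}$. We use the following facts from \citet[Sections 2--4]{vln}. The components of $z^*$ and $s$ are smooth convex functions on $\R^n$. Their Jacobians $J=Dz^*$ and $V=Ds$ satisfy $V=A+WJ$ and $J=\Psi V$. Furthermore,
\begin{gather}
S\ge0,\qquad S\gamma\le\one,\qquad\delta S\one\le\one,\label{eq:cancel}\\
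|\nabla s_r|\le M,\qquad\norm{D^2s_r}_2\le M^2,\label{eq:derivatives}\\
\norm{z^*-\hat z}_\infty\le\delta^{-1}\norm{\hat z-\phi(W\hat z+Ax+b)}_\infty\quad(\hat z\in\R^m).\label{eq:state}
\end{gather}
The Hessian estimate in \eqref{eq:derivatives} is their curvature theorem with row $r$ of $W$ as the readout.

An \emph{instance} consists of rational $\theta$ and $q$ satisfying \eqref{eq:H}, polynomials $f,g$ given by full lists of rational coefficients, and an integer $p\ge1$. Its size $L$ is its bit length plus $p$. Thus $m$, $\log M$ and $\log(1/\delta)$ are $O(L)$. Time is measured on a deterministic random-access machine with logarithmic cost.

An $\omega$-CNF formula is a conjunction of clauses with at most $\omega$ literals each. SETH \citep{ip} is the following hypothesis: for every $\eps>0$ there is an $\omega$ such that satisfiability of $\omega$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\eps)N})$.

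\section{A local norm with small total volume}\label{sec:metric}

For $x\in\R^n$ and $h\in\mathbb C^n$, define
\[
G(x)=I+\sum_{r=1}^m\frac{\nabla s_r(x)\nabla s_r(x)^\top}{\br{s_r(x)}^2},\qquad
\norm h_x^2=\bar h^\top G(x)h.
\]
Set
\[
T=4\lceil\log_2(600/\delta)\rceil,\qquad\rho_0=\frac1{16(1+T)},\qquad\rho=\frac{\rho_0^2}m.
\]
These radii depend only logarithmically on the gap.

\begin{lemma}[Holomorphic extension]\label{lem:holo}
Assume \eqref{eq:H} and fix $x\in\R^n$. The remainder
\[
\Delta(h)=z^*(x+h)-z^*(x)-J(x)h
\]
extends holomorphically to $\{h\in\mathbb C^n:\norm h_x<\rho_0\}$, where $\norm{\Delta(h)}_\infty\le1/16$.
\end{lemma}

\begin{proof}
All coefficients are evaluated at $x$. Softplus is holomorphic off the rays $\{it:t\in\R,\ |t|\ge\pi\}$, with $\phi''(t)=1/(4\cosh^2(t/2))$. Let
\[
\mathcal N_r(\zeta)=\phi(s_r+\zeta)-\phi(s_r)-\phi'(s_r)\zeta.
\]
Since $V=A+WJ$ and $J=\Psi V$, the equilibrium equation at $x+h$ reads
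\begin{equation}\label{eq:remainder}
\Delta=S\mathcal N(Vh+W\Delta).
\end{equation}
If $\norm h_x<\rho_0$ and $\norm\Delta_\infty\le1/16$, the argument $\zeta$ of $\mathcal N_r$ has modulus at most $(1+|s_r|)\rho_0+1/16$.

Suppose $|s_r|\le T$. Then $|\zeta|\le1/8$. On this disk,
\[
\bigl|\cosh\tfrac{s_r+\zeta}2\bigr|\ge e^{-1/16}\cos(1/16)\cosh\tfrac{s_r}2,
\]
so $|\phi''(s_r+\zeta)|\le2\gamma_r$. Hence $|\mathcal N_r'|\le\gamma_r/4$ and $|\mathcal N_r|\le\gamma_r/64$.

Suppose $|s_r|>T$. Then $|\zeta|\le|s_r|/2$, and on this disk $|\phi''(s_r+\zeta)|\le3e^{-|s_r|/2}$. Both $|\mathcal N_r'|$ and $|\mathcal N_r|$ are therefore at most
\[
s_r^2e^{-|s_r|/2}\le9e^{-T/4}\le\delta/64.
\]

By \eqref{eq:cancel}, $S(\gamma+\delta\one)\le2\cdot\one$. The right-hand side of \eqref{eq:remainder} thus maps the polydisk $\norm\Delta_\infty\le1/16$ into itself with Lipschitz constant at most $1/2$. Its iterates from zero are holomorphic in $h$ and converge uniformly. For real $h$ they are real, and uniqueness of the equilibrium identifies the limit.
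\end{proof}

\begin{corollary}[Slow variation]\label{cor:slow}
Assume \eqref{eq:H}. If $x,h\in\R^n$ and $\norm h_x\le\rho$, then
$\frac12\norm v_x\le\norm v_{x+h}\le2\norm v_x$ for all $v\in\R^n$.
\end{corollary}

\begin{proof}
The map $\Delta$ vanishes to second order at zero. The Schwarz lemma on complex lines gives $\norm{\Delta(h')}_\infty\le\norm{h'}_x^2/(16\rho_0^2)$. Let $\norm v_x=1$. Cauchy's estimate on the circle $h+\zeta v$, $|\zeta|=\rho$, yields
\[
\norm{D\Delta(h)v}_\infty\le\frac{\rho}{4\rho_0^2}=\frac1{4m}.
\]
Now $s(x+h)=s(x)+Vh+W\Delta(h)$. Replacing the gradients at $x$ by those at $x+h$ therefore changes the norm of $v$ by at most $1/4$. Also,
\[
|s_r(x+h)-s_r(x)|\le\rho\br{s_r(x)}+1/16\le\br{s_r(x)}/10,
\]
so each $\br{s_r}$ changes by a factor in $[0.9,1.1]$. Thus $0.75/1.1\le\norm v_{x+h}\le1.25/0.9$.
\end{proof}

The density $\sqrt{\det G}$ can be of order $M^n$ at individual points. Convexity makes its integral much smaller.

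\begin{theorem}[Volume bound]\label{thm:volume}
Under \eqref{eq:H},
\[
\int_{B_2}\sqrt{\det G(x)}\,dx\le Cm^nM^{(n-1)/2}\log M.
\]
\end{theorem}

\begin{proof}
Put $s_{m+i}(x)=x_i$ for $1\le i\le n$. On $B_2$ we have $G\preceq5\sum_{r\le m+n}\nabla s_r\nabla s_r^\top/\br{s_r}^2$. By the Cauchy--Binet formula, it suffices to prove
\begin{equation}\label{eq:jacobian}
\int_{B_2}\frac{|\det(\nabla s_1,\dots,\nabla s_n)|}{\br{s_1}\cdots\br{s_n}}\,dx\le CM^{(n-1)/2}\log M
\end{equation}
for arbitrary smooth convex $M$-Lipschitz functions $s_1,\dots,s_n$ on $\R^n$.

The integrand vanishes where $\nabla s_1=0$. At the cost of a factor $2n$, we may permute and reflect coordinates and integrate only over
\[
Z=\{x\in B_2:-\partial_ns_1\ge|\nabla s_1|/\sqrt n>0\}.
\]
Write $x=(y,x_n)$. By convexity, the map $x\mapsto(y,s_1(x))$ is injective where $\partial_ns_1<0$. After this change of variables the integral over $Z$ becomes
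\begin{equation}\label{eq:slices}
\int\frac{dt}{\br t}\int_{Z_t}\frac{|\det(\nabla_y\tilde s_2,\dots,\nabla_y\tilde s_n)|}{\br{\tilde s_2}\cdots\br{\tilde s_n}}\,dy.
\end{equation}
Here $Z_t$ is the projection of $Z\cap\{s_1=t\}$, and
\[
\tilde s_i(y)=s_i(y,\chi(y)),\qquad\chi(y)=\min\{x_n:s_1(y,x_n)\le t\}.
\]

Fix $t$ with $Z_t\ne\emptyset$. The projection $U$ of $\{s_1<t\}$ is open and convex, and it contains $Z_t$. A tangent plane of $s_1$ at a point of $Z$ shows that $\chi$ is finite on $U$. The function $\chi$ is convex. It is smooth by the implicit function theorem, since $\partial_ns_1<0$ on its graph. On $Z_t$ it satisfies $|\nabla\chi|\le\sqrt n$.

Choose $\psi$ with $\psi'=\pi/2+\arctan$, so that $0<\psi'<\pi$ and $\psi''(t)=\br t^{-2}$. The function $F=\sum_{i\ge2}\psi(s_i)$ satisfies
\[
|\nabla F|\le\pi nM,\qquad D^2F\succeq\sum_{i\ge2}\nabla s_i\nabla s_i^\top/\br{s_i}^2.
\]
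Set $\Phi(y)=F(y,\chi(y))+\pi nM\chi(y)$, and let $P$ be the Jacobian of $y\mapsto(y,\chi(y))$. Then
\[
D^2\Phi=P^\top D^2F\,P+(\partial_nF+\pi nM)D^2\chi
\succeq\sum_{i\ge2}\frac{\nabla_y\tilde s_i\nabla_y\tilde s_i^\top}{\br{\tilde s_i}^2}.
\]
Thus $\Phi$ is convex on $U$, and the inner integrand in \eqref{eq:slices} is at most $\sqrt{\det D^2\Phi}$.

The gradient of a convex function is injective on the set where its Hessian is positive definite. Since $|\nabla\Phi|\le CM$ on $Z_t$, we obtain $\int_{Z_t}\det D^2\Phi\le CM^{n-1}$. The set $Z_t$ has measure at most $C$, so Cauchy--Schwarz bounds the inner integral by $CM^{(n-1)/2}$. Finally, $t$ ranges over an interval of length at most $4M$, on which $\int dt/\br t\le C\log M$. This proves \eqref{eq:jacobian}.
\end{proof}

\section{Complete covers and the cost of certification}\label{sec:upper}

Slow variation converts the volume bound into a bound on the number of cells. The cells can also be found at polynomial cost per cell.

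\begin{proposition}[Ellipsoidal cover]\label{prop:cover}
Fix $n\ge2$. For every instance one can construct, in time $L^CM^{(n-1)/2}$, a cover of $\overline B_1$ by at most
\[
C\bigl(m\log(2M/\delta)\bigr)^CM^{(n-1)/2}
\]
ellipsoids with rational descriptions of length at most $L^C$. An ellipsoid with center $x_0$ is contained in $\{x:\norm{x-x_0}_{x_0}\le\rho\}$. On it, the Taylor polynomial of $u_\theta$ at $x_0$ of degree $\kappa\ge1$ has error at most $\norm w_12^{-\kappa}$.
\end{proposition}

\begin{theorem}[Certification algorithm]\label{thm:upper}
Fix $n\ge2$. A deterministic algorithm computes, for every instance, rational intervals of length at most $2^{-p}$ containing $R$ and $B_\partial$. Its running time is at most $L^CM^{(n-1)/2}$.
\end{theorem}

Appendix~\ref{app:upper} proves both statements. The cover does not depend on $p$. Greater accuracy only raises the degree and precision of the local polynomials.

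\section{A lower bound with the same exponent}\label{sec:lower}

Throughout this section $d=n-1$.

\subsection{Folding the sphere with nonnegative weights}

Consider the cone
\[
\mathcal C=\{X=(\lambda,y,\mu)\in\R\times\R^d\times\R:\lambda,\mu\ge0,\ \lambda\mu=|y|^2\}.
\]
A point with $\lambda>0$ equals $\lambda(1,\sigma,|\sigma|^2)$, and we call $\sigma=y/\lambda$ its \emph{position}. The affine map
\begin{equation}\label{eq:start}
X_1(x)=\tfrac12\bigl(1-x_n,\ (x_1,\dots,x_d),\ 1+x_n\bigr)
\end{equation}
sends $\partial B_1$ onto $\mathcal C\cap\{\lambda+\mu=1\}$. The position of $X_1(x)$ is the stereographic projection of $x$.

Fix integers $\beta\ge2$ and $Q\ge2\beta$. For $1\le i\le d$ and $1\le\nu\le2\beta$, put
\[
r_{i\nu}=(Qy_i-\nu\lambda)_+,\qquad
\bar y_i=Qy_i+2\sum_\nu(-1)^\nu r_{i\nu},\qquad
\bar\mu=Q^2\mu-4\sum_i\sum_{\nu\text{ odd}}r_{i\nu}.
\]
Define
\begin{equation}\label{eq:fold}
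\mathcal F(X)=(\lambda^+,y^+,\mu^+)=d\,\bigl(\bar\mu,\ \bar y-\bar\mu\one,\ \lambda-2\cdot\one^\top\bar y+d\bar\mu\bigr).
\end{equation}
On positions, $\mathcal F$ magnifies by $Q$, folds each coordinate, applies the inversion $\iota(\tau)=\tau/|\tau|^2$ and subtracts $\one$.

A \emph{digit} is a vector $j\in\{0,\dots,\beta-1\}^d$, and its center is $c_j=2j+\one/d$. The \emph{signed coordinates} of $X$ are $-\lambda,y_1,\dots,y_d,-\mu$.

\begin{lemma}[Monotone fold]\label{lem:fold}
The map $\mathcal F$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each signed coordinate of $\mathcal F(X)$ is a nonnegative integer combination of the signed coordinates of $X$ and the $r_{i\nu}$. The coefficients of the former are at most $CQ^2$, and those of the latter are at most $C$.
\item If $X\in\mathcal C$, then $\mathcal F(X)\in\mathcal C$ and $|\sqrt{\lambda^+}-\sqrt\lambda|\le\sqrt{\mu^+}$.
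\item Let $j$ be a digit and $\sigma^+\in[0,\infty)^d$. Suppose $X\in\mathcal C$ has $\lambda>0$ and position $\sigma=(2j+\iota(\one+\sigma^+))/Q$. Then $0<\lambda^+\le\lambda$, the position of $\mathcal F(X)$ is $\sigma^+$, and $|Q\sigma-c_j|\le|\sigma^+|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $O_i$ and $E_i$ be the sums of $r_{i\nu}$ over odd and even $\nu$, respectively. Put $O=\sum_iO_i$ and $E=\sum_iE_i$. Expanding \eqref{eq:fold} gives
\begin{align*}
-\lambda^+/d&=Q^2(-\mu)+4O,\\
y_i^+/d&=Qy_i+Q^2(-\mu)+2E_i+(4O-2O_i),\\
-\mu^+/d&=-\lambda+2Q\one^\top y+dQ^2(-\mu)+4E+4(d-1)O.
\end{align*}
Every $r_{i\nu}$ has a nonnegative coefficient in these expressions.

(b) Let $\Lambda(t)=t+2\sum_{\nu=1}^{2\beta}(-1)^\nu(t-\nu)_+$. For $0\le l\le\beta$, this function equals $t-2l$ on $[2l,2l+1]$. For $1\le l\le\beta$, it equals $2l-t$ on $[2l-1,2l]$. Its two outer pieces continue linearly. The first $l$ odd numbers sum to $l^2$, so
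\[
\Lambda(t)^2=t^2-4\sum_{\nu\text{ odd}}(t-\nu)_+\qquad(t\in\R).
\]
Applying $\Lambda$ entrywise, we get for $\lambda>0$
\begin{equation}\label{eq:folded}
\bar y=\lambda\Lambda(Q\sigma),\qquad\bar\mu=\lambda|\Lambda(Q\sigma)|^2.
\end{equation}
For $\lambda=0$ we have $y=\bar y=0$ and $\bar\mu=Q^2\mu$. In both cases $(\lambda,\bar y,\bar\mu)\in\mathcal C$.

Expansion now gives $\lambda^+\mu^+-|y^+|^2=d^2(\lambda\bar\mu-|\bar y|^2)=0$. Since $\one^\top\bar y\le\sqrt{d\lambda\bar\mu}$ and $\lambda^+=d\bar\mu$, we also have $\mu^+\ge d(\sqrt\lambda-\sqrt{\lambda^+})^2$.

(c) Put $\tau=\one+\sigma^+$. Then $\iota(\tau)\in(0,1]^d$, so $\Lambda(Q\sigma)=\iota(\tau)$. By \eqref{eq:folded}, $\lambda^+=d\lambda/|\tau|^2\le\lambda$ and $y^+/\lambda^+=\tau-\one$. Finally,
\[
|Q\sigma-c_j|=|\iota(\tau)-\iota(\one)|=\frac{|\tau-\one|}{|\tau|\sqrt d}\le|\sigma^+|.\qedhere
\]
\end{proof}

\subsection{Encoding a formula}

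A \emph{circuit} is a sequence of functions $v_r$ on $\overline B_1$, called gates. The first $2n$ gates are $2\pm x_i$. A \emph{form} is an expression $P_0+\sum_rP_rv_r$ with rational coefficients and $P_r\ge0$ for $r\ge1$. Every later gate is the positive part of a form in earlier gates.

To track the eventual size of $M$, we assign \emph{gains}. Each of the first $2n$ gates has gain $\eta_r=1$. A form has gain $\sum_{r\ge1}P_r\eta_r$. The gain $\eta_r$ of a later gate is one plus twice the gain of its form.

\begin{proposition}[Formula circuit]\label{prop:circuit}
Fix $n\ge2$, $\omega\ge3$ and $\eps>0$, and let $N$ be sufficiently large. From an $\omega$-CNF formula in $N$ variables one can construct, in polynomial time, a circuit and a form $\Sigma$ of gain at most $2^{(2+\eps)N/d}/(2N^2)$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\Sigma(\mathbf e_n)\le-1/2$.
\item There is a locally constant map from $\{x\in\partial B_1:\Sigma(x)>-1/2\}$ to the satisfying assignments.
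\item Every satisfying assignment is the image of a point with $\Sigma\ge1/4$.
\end{enumerate}
\end{proposition}

The circuit iterates $\mathcal F$, reads one digit at each step and tests the clauses on the resulting bits. Appendix~\ref{app:circuit} gives the proof.

\begin{theorem}[Hard potentials]\label{thm:reduction}
Fix $n\ge2$, $\omega\ge3$ and a rational $\eps>0$, and let $N$ be sufficiently large. Take $f=1$ and $g=1/2$. From an $\omega$-CNF formula in $N$ variables one can construct, in polynomial time, rational parameters satisfying \eqref{eq:H} with
\[
\norm w_1=400n+1,\qquad K_A/\delta=M=2^{\lceil(2+\eps)N/(n-1)\rceil}.
\]
If the formula is unsatisfiable, then $R,B_\partial\le1/100$. If it is satisfiable, then $R,B_\partial\ge100$. One may require in addition either $K_A=1$ or $q=1/2$.
\end{theorem}

\begin{proof}
Take the circuit of Proposition~\ref{prop:circuit}, and choose $\delta=1/M$ or $\delta=1/2$. Represent the gate $2\pm x_i$ by the neuron
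\[
z_r=\phi\bigl(qz_r+\delta M(2\pm x_i)\bigr).
\]
On $\overline B_1$ the candidate $M(2\pm x_i)\ge M$ has residual at most $e^{-M}$. Applying \eqref{eq:state} to this single neuron gives $|z_r^*-Mv_r|\le Me^{-M}\le1$.

Represent a later gate $v_r=(P_0+\sum_lP_lv_l)_+$ by a neuron with zero input weights and
\[
W_{rl}=P_l\eta_l/\eta_r,\qquad b_r=MP_0/\eta_r.
\]
Its row sum is at most $1/2\le q$. Since $0\le\phi(t)-t_+\le\log2$, induction gives $|z_r^*-Mv_r/\eta_r|\le2$ on $\overline B_1$ for every gate.

For $\Sigma=P_0+\sum_lP_lv_l$, add an output neuron $z_o$ with recurrent weights $N^2P_l\eta_l/M$ and bias $N^2P_0$. The gain bound makes its row sum at most $1/2$. Its preactivation satisfies
\begin{equation}\label{eq:output}
|s_o-N^2\Sigma|\le1\quad\text{on }\overline B_1.
\end{equation}
Because $\phi,\phi',\phi''\le\exp$, \eqref{eq:derivatives} implies
\begin{equation}\label{eq:small}
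\max\{z_o^*,\ |\nabla z_o^*|,\ \norm{D^2z_o^*}_2\}\le2M^2e^{s_o}.
\end{equation}
Where $s_o\le1-N^2/2$, this bound tends to zero as $N\to\infty$.

Finally, use $n$ further neurons and the affine readout to form
\[
u_\theta=u_0+z_o^*,\qquad u_0(x)=400\sum_{i=1}^n\bigl(\phi(x_i/10)-\log2-x_i/20\bigr).
\]
The matrix $D^2u_0$ is diagonal, with entries $\cosh^{-2}(x_i/20)\in[1-x_i^2/400,1]$. On $\overline B_1$ we therefore have
\[
\tfrac{399}{400}\le\det D^2u_0\le1,\qquad0\le\tfrac12|x|^2-u_0\le\tfrac1{4800}.
\]
The network satisfies \eqref{eq:H}, with $K_A=\delta M$ and $\norm w_1=400n+1$.

Suppose the formula is unsatisfiable. Then $\Sigma\le-1/2$ on the sphere. By \eqref{eq:output} and convexity, $s_o\le1-N^2/2$ on the whole ball. Now \eqref{eq:small} gives $R,B_\partial\le1/100$ for large $N$.

Suppose the formula is satisfiable. Then $z_o^*\ge N^2/4-1$ at some $x^\circ\in\partial B_1$, so $B_\partial\ge100$ for large $N$. At $\mathbf e_n$, the value and gradient of $z_o^*$ tend to zero by \eqref{eq:small}. The chord from $\mathbf e_n$ to $x^\circ$ has length at most two, so Taylor's theorem gives a point on it with $\norm{D^2z_o^*}_2\ge N^2/8-1$. Since $0\prec D^2u_0\preceq I$ and $D^2z_o^*\succeq0$, at this point
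\[
\det D^2u_\theta\ge\det D^2u_0\,(1+\operatorname{tr}D^2z_o^*)\ge\frac{399}{400}\cdot\frac{N^2}8.
\]
Hence $R\ge100$ for large $N$.
\end{proof}

\subsection{Optimality of the exponent}

\begin{corollary}[Lower bound for algorithms]\label{cor:seth}
Fix $n\ge2$, $f=1$ and $g=1/2$. It is NP-hard to distinguish instances with $R,B_\partial\le1/100$ from instances with $R,B_\partial\ge100$. Under SETH, no deterministic algorithm does so in time $L^{O(1)}M^{(n-1)/2-\eps}$ for any $\eps>0$. Both assertions remain true under either restriction $K_A=1$ or $q=1/2$.
\end{corollary}

\begin{proof}
The first assertion is Theorem~\ref{thm:reduction} with $\omega=3$. For the second, we may assume $\eps<d/2$. Choose a rational $\eps'>0$ such that
\[
\vartheta=(2+\eps')(d/2-\eps)/d<1.
\]
For every fixed $\omega$, the reduction with parameter $\eps'$ followed by the algorithm would decide satisfiability in time $N^{O(1)}2^{\vartheta N}$. The number $\vartheta$ does not depend on $\omega$, which contradicts SETH.
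\end{proof}

\begin{corollary}[Unconditional lower bound for covers]\label{cor:cells}
Fix $n\ge2$ and $\eps>0$. There is a sequence of networks satisfying \eqref{eq:H}, with $K_A=1$, $\norm w_1=400n+1$, $M\to\infty$ and $m\le(\log M)^{O(1)}$, that has the following property. Suppose closed boxes, simplices or ellipsoids $Z$ cover $\partial B_1$, and on each $Z\cap\partial B_1$ the potential is within $1$ of a polynomial of degree at most $\kappa$, where $\kappa\ge1$. Then the number of cells is at least
\[
\frac{M^{(n-1)/2-\eps}}{C\kappa^n}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:reduction}, with a small parameter $\eps'$, to a formula satisfied by all $2^N$ assignments. For each assignment choose a point as in Proposition~\ref{prop:circuit}(c). At these points $u_\theta\ge N^2/4-1$. At points of the sphere with $\Sigma\le0$, we have $u_\theta\le1/2+\phi(1)<2$.

Let $P$ be the polynomial of a cell $Z$, and put $Y=\{x\in Z\cap\partial B_1:P(x)\ge4\}$. For large $N$, this set contains every chosen point in $Z$. It lies in $\{\Sigma>0\}$. By Proposition~\ref{prop:circuit}(b), different chosen points belong to different components of $Y$.

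A subset of $\R^n$ defined by nonstrict polynomial inequalities whose degrees sum to $k$ has at most $\frac12(k+2)(k+1)^{n-1}$ components \citep[Theorem 3]{milnor}. Each cell thus contains at most $C\kappa^n$ chosen points. Finally, $2^N\ge(M/2)^{d/(2+\eps')}$, which gives the claim for small $\eps'$.
\end{proof}

\begin{remark}[Constant candidates]\label{rem:boxes}
The box certificate of \citet[Proposition 6.1]{vln} uses one constant candidate state per box. In the networks above, the first neurons are within $1$ of $M(2\pm x_i)$. If the state error on a box is at most $1$, its intersection with the ball has width at most $4/M$ in every coordinate. Such a cover needs at least $M^n/C$ boxes. On the disk, Proposition~\ref{prop:cover} lowers this power from $2$ to $1/2$.
\end{remark}

\section{Discussion and limitations}

\paragraph{Worst case and trained networks.}
The hard potentials are constructed for the reduction. We do not claim that training produces them or that they explain the measured costs in \citet{vln}. They show that \eqref{eq:H} and a bounded readout do not suffice for cheap certification.

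\paragraph{Scope of the matching bounds.}
The bounds agree in the exponent of $M$, and subpolynomial factors remain undetermined. The lower bound on running time is conditional, while the lower bound on cells is not. The folding construction uses the round boundary, and we prove no lower bound for polygonal domains.

\paragraph{Practical cost.}
The factor $L^C$ has not been optimized. It includes convex programming and real algebraic decision procedures, so Theorem~\ref{thm:upper} makes no claim of a speedup for small networks.

\section{Conclusion}

On the ball in fixed dimension, with rational parameters and polynomial data, a convex equilibrium potential can be certified in time $L^CM^{(n-1)/2}$. Networks that fold the sphere show that this exponent is optimal for deterministic algorithms under SETH, and for low-degree polynomial covers unconditionally. On the disk with $K_A=1$, the dependence on the contraction gap can be reduced to $\delta^{-1/2}$ and, under SETH, to no smaller power.

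\appendix
\numberwithin{equation}{section}
\section{Proofs of the cover and running-time bounds}\label{app:upper}

We use two standard algorithmic results.
\begin{itemize}
\item A convex function on $\R^m$ with an approximate evaluation oracle can be minimized over a rational ball, to additive error $2^{-p}$, in oracle-polynomial time \citep[Theorem 4.3.13]{gls}.
\item For a fixed number of variables, solvability of a system of rational polynomial equations and inequalities is decidable in time polynomial in their number, degrees and coefficient lengths \citep{renegar}.
\end{itemize}

\subsection{Evaluation at a point}

\begin{lemma}[Pointwise evaluation]\label{lem:evaluate}
Fix $n$. Given an instance and a rational $x\in B_2$, the derivatives of $z^*$ at $x$ of orders $0,\dots,\kappa$ can be computed to error $2^{-p'}$ in time polynomial in $L$, $\kappa$, $p'$ and the bit length of $x$.
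\end{lemma}

\begin{proof}
We use the usual characterization of a monotone fixed point as the least supersolution. Define the convex functions
\[
\nu(z)=\max_r\bigl(\phi(Wz+Ax+b)_r-z_r\bigr)_+,\qquad\Theta(z)=\one^\top z+\frac{2m}\delta\nu(z).
\]
The vector $z'=z+\nu(z)\one/\delta$ satisfies $\phi(Wz'+Ax+b)\le z'$. The fixed-point iterates from $z'$ decrease to $z^*$, so $z-z^*\ge-\nu(z)\one/\delta$. It follows that
\[
\Theta(z)-\Theta(z^*)=\sum_r\bigl(z_r-z_r^*+2\nu(z)/\delta\bigr)\ge\norm{z-z^*}_1.
\]
By \eqref{eq:state} with $\hat z=0$, the minimizer lies in a ball whose radius has polynomial bit length. The function $\Theta$ has Lipschitz constant $2^{O(L)}$ and can be evaluated to any precision in polynomial time. Convex minimization therefore computes $z^*$ at rational inputs.

Since $\norm h_x\le\sqrt{1+mM^2}\,|h|$, Lemma~\ref{lem:holo} applies on a complex ball of radius $2^{-O(L)}$ about every real point. Cauchy's estimates bound all derivatives of orders $1,\dots,\kappa+1$ by $(\kappa+1)!\,2^{O((\kappa+1)L)}$.

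A mixed difference quotient with step $\tau$ differs from the corresponding derivative by at most $\kappa\tau$ times this bound. It uses at most $(\kappa+1)^n$ values and amplifies their errors by at most $(2/\tau)^\kappa$. Polynomially many bits thus suffice both for $\tau$ and for the values.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}

\begin{proof}
\emph{Local lattices.} Let $t_i(x)$ be the $\norm\cdot_x$-distance from $\mathbf e_i$ to the span of $\mathbf e_1,\dots,\mathbf e_{i-1}$. Then $1\le t_i(x)\le\sqrt{1+mM^2}$. For $j\in\mathbb N^n$, the lattice $\mathcal L_j=\prod_i2^{-j_i}\mathbb Z$ has Gram--Schmidt lengths $2^{-j_i}t_i(x)$ in this norm.

Every nonzero lattice vector is at least as long as the smallest of these lengths, as its last nonzero coordinate shows. Every point is within $\sqrt n/2$ times the largest length of some lattice point. This follows by rounding the Gram--Schmidt coordinates in the order $n,\dots,1$.

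\emph{Construction.} Put $\rho_1=\rho/(4n)$. Keep the centers in a balanced search tree, starting with the origin. Process each center $x_0$ once, as follows.
\begin{enumerate}
\item Compute a symmetric rational $\widetilde G$ with $\|\widetilde G-G(x_0)\|_2\le1/10$, using Lemma~\ref{lem:evaluate}. Output
\[
\mathcal E(x_0)=\{x:(x-x_0)^\top\widetilde G(x-x_0)\le0.9\rho^2\}.
\]
\item Use $\widetilde G$ to choose $j$ with $\rho_1/4\le2^{-j_i}t_i(x_0)\le\rho_1$ for every $i$.
\item Insert every point of $\mathcal L_j\cap\mathcal E(x_0)\cap B_{3/2}$ that is not yet a center, and give it the label $j$.
\end{enumerate}
Because $G\succeq I$, we have $0.9G(x_0)\preceq\widetilde G\preceq1.1G(x_0)$. This accuracy suffices for step 2. It also places $\mathcal E(x_0)$ between the $\norm\cdot_{x_0}$-balls of radii $3\rho/4$ and $\rho$.

In step 3, enumerate the coordinates in the order $n,\dots,1$. Once the later coordinates are fixed, the $i$th ranges over an interval of length at most $2\rho/t_i(x_0)$. It thus has at most $32n+1$ possible values. Centers have $O(L)$ bits, so processing one takes polynomial time.

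\emph{Number of centers.} There are at most $(C\log(mM/\rho))^n$ labels. If $x'$ has label $j$, Corollary~\ref{cor:slow} gives $2^{-j_i}t_i(x')\ge\rho_1/8$. Two different centers $x',x''$ with the same label therefore satisfy $\norm{x'-x''}_{x'}\ge\rho_1/8$.

Their local balls of radius $\rho_1/50$ are disjoint. Indeed, a common point and two applications of Corollary~\ref{cor:slow} would give $\norm{x'-x''}_{x'}\le(1+4)\rho_1/50$. Each of these balls lies in $B_2$, and the integral of $\sqrt{\det G}$ over it is at least $\rho^n/C$. By Theorem~\ref{thm:volume}, the number of centers never exceeds
\[
C(m/\rho)^nM^{(n-1)/2}\log^{n+1}(mM/\rho).
\]
This proves termination and the stated bounds on size and time.

\emph{Coverage.} Let $U$ be the set of $x\in\overline B_1$ with $\norm{x-x_0}_{x_0}<\rho/2$ for some center $x_0$. It is nonempty and relatively open. If $x$ lies in its closure, then $\norm{x-x_0}_{x_0}\le\rho/2$ for some center.

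The lattice used at $x_0$ contains a point $x'$ with $\norm{x-x'}_{x_0}\le\rho/8$. This point belongs to $\mathcal E(x_0)\cap B_{3/2}$, so it is a center. Corollary~\ref{cor:slow} gives $\norm{x-x'}_{x'}\le\rho/4$, and hence $x\in U$. By connectedness, $U=\overline B_1$.

\emph{Taylor error.} By Lemma~\ref{lem:holo} and Cauchy's estimate on complex lines, the homogeneous Taylor term of $u_\theta(x_0+h)$ of degree $l\ge2$ has modulus at most $\norm w_12^{-l}$ for $\norm h_{x_0}\le\rho_0/2$. Summing over $l>\kappa$ gives the claimed error on this larger complex ellipsoid.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Construct the cover and fix a cell $\mathcal E(x_0)$. About each of its points, the complex ball of radius $\rho_0/(4\sqrt{1+mM^2})$ lies in the region where the Taylor error was just bounded. The second derivatives of that error are therefore at most $2^{O(L)-\kappa}$ on the cell. Also, $\norm{D^2u_\theta}_2\le2^{O(L)}$.

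Choose $\kappa=O(L)$ large enough and compute the Taylor coefficients by Lemma~\ref{lem:evaluate}. In polynomial time we obtain a rational polynomial $P$ with
\[
|P-u_\theta|\le2^{-p-2},\qquad|\det D^2P-\det D^2u_\theta|\le2^{-p-2}\quad\text{on }\mathcal E(x_0).
\]
The decision procedure for polynomial inequalities, combined with bisection, gives
\[
\max_{\mathcal E(x_0)\cap\overline B_1}|\det D^2P-f|
\quad\text{and}\quad
\max_{\mathcal E(x_0)\cap\partial B_1}|P-g|
\]
to error $2^{-p-2}$ in polynomial time. It also detects empty intersections, which we omit. The maxima over all cells approximate $R$ and $B_\partial$ within $2^{-p-1}$.
\end{proof}

\section{Proof of the formula encoding}\label{app:circuit}

\begin{proof}[Proof of Proposition~\ref{prop:circuit}]
For each variable, add the clause consisting of that variable and its negation. Remove repeated clauses. The satisfying assignments are unchanged, and the number $K$ of clauses obeys $1\le K\le(2N+1)^\omega$.

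Fix an integer $H>(2\omega+5)/\eps$ and set
\[
\beta=2^{\lceil H\log_2N\rceil},\qquad Q=\beta N^{\omega+2},\qquad k=\Bigl\lceil\frac N{d\log_2\beta}\Bigr\rceil\le N.
\]
A sequence of $k$ digits has at least $N$ bits. Give each variable its own bit.

\emph{The circuit.} Start from \eqref{eq:start} and put $X_{t+1}=\mathcal F(X_t)$, with $X_t=(\lambda_t,y_t,\mu_t)$. The signed coordinates of $X_1$ are forms. By Lemma~\ref{lem:fold}(a), so are those of every $X_t$, once the $r_{i\nu}$ are added as gates.

For a digit $j$, let
\[
\pi_j(X)=Q^2\mu-2Qc_j^\top y+|c_j|^2\lambda.
\]
This function is nonnegative on $\mathcal C$, and it equals $\lambda|Q\sigma-c_j|^2$ when $\lambda>0$. Its negative is a nonnegative combination of signed coordinates. We may therefore add the gates
\[
\xi_{tj}=\Bigl(1-4k^2\sum_{l=1}^k\mu_l-4\pi_j(X_t)\Bigr)_+\qquad(1\le t\le k).
\]
Suppose variable $i$ belongs to digit $t$. For $\alpha\in\{0,1\}$, let $\ell_{i,\alpha}$ be the sum of $\xi_{tj}$ over the digits $j$ whose corresponding bit is $\alpha$.

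For each clause, with variable set $I$, and each assignment $\alpha\in\{0,1\}^I$ satisfying it, add the gate
\begin{equation}\label{eq:clause}
\Bigl(1+\sum_{i\in I}(\ell_{i,\alpha_i}-1)\Bigr)_+.
\end{equation}
The \emph{value} of a clause is the sum of its gates. Let $\Sigma$ be the sum of all clause values minus $K-1/2$.

\emph{Proof of (a) and (b).} Fix $x\in\partial B_1$. All $X_t$ lie in $\mathcal C$, so $0\le\xi_{tj}\le1$. If some $\xi_{tj}$ is positive, then $\sqrt{\mu_l}<1/(2k)$ for every $l\le k$. Since $\lambda_1+\mu_1=1$, Lemma~\ref{lem:fold}(b) gives
\[
\sqrt{\lambda_t}\ge1-\sum_{l\le t}\sqrt{\mu_l}>\tfrac12.
\]
Positivity of $\xi_{tj}$ also forces $4\pi_j(X_t)<1$. The position $\sigma_t$ of $X_t$ then satisfies $|Q\sigma_t-c_j|<1$. Different centers are at distance at least two, so at most one $\xi_{tj}$ is positive for each $t$.

It follows that $0\le\ell_{i,\alpha}\le1$ and that $\ell_{i,0},\ell_{i,1}$ are never both positive. The gate \eqref{eq:clause} is at most $\min_{i\in I}\ell_{i,\alpha_i}$. Each clause thus has at most one positive gate, and its value is at most one.

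If $\Sigma(x)>-1/2$, every clause value is positive. The added clauses then ensure that exactly one of $\ell_{i,0},\ell_{i,1}$ is positive for every $i$. This defines an assignment, which satisfies every clause and is locally constant by continuity. That proves (b). At $\mathbf e_n$ we have $\mu_1=1$, so all $\xi_{tj}$ and all clause values vanish. That proves (a).

\emph{Proof of (c).} Encode a satisfying assignment by digits $j_1,\dots,j_k$. Put $\sigma_{k+1}=0$ and define backwards
\[
\sigma_t=\frac{2j_t+\iota(\one+\sigma_{t+1})}Q\in[0,2\beta/Q]^d.
\]
Choose $x\in\partial B_1$ such that $X_1(x)$ has position $\sigma_1$. By Lemma~\ref{lem:fold}(c), $X_t$ has position $\sigma_t$ and $0<\lambda_t\le1$. Moreover, both $\mu_t$ and $\pi_{j_t}(X_t)$ are at most $4d\beta^2/Q^2$. Consequently,
\[
\xi_{tj_t}\ge1-32dk^3\beta^2/Q^2,\qquad
\Sigma(x)\ge\tfrac12-32d\omega Kk^3N^{-2\omega-4}.
\]
The last expression is at least $1/4$ for large $N$, and the assignment attached to $x$ is the prescribed one.

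\emph{Gain and size.} Let $\Pi_t\ge1$ bound the gains of the signed coordinates of $X_t$, with $\Pi_1=1$. At level $t$ there are $2d\beta\le dQ$ gates $r_{i\nu}$, each of gain at most $5Q\Pi_t$. By Lemma~\ref{lem:fold}(a), we may take $\Pi_{t+1}=CQ^2\Pi_t$.

Each $\xi_{tj}$ then has gain at most $Ck^3Q^2\Pi_k$. Passing to the forms $\ell_{i,\alpha}$, the gates \eqref{eq:clause} and finally $\Sigma$ multiplies this bound by at most $\beta^d\cdot3\omega\cdot2^\omega K=N^{O(1)}$.

For large $N$ we have $CQ^2\le\beta^{2+(2\omega+5)/H}$ and $\beta^k\le\beta2^{N/d}$. The gain of $\Sigma$ is therefore at most
\[
N^{O(1)}(CQ^2)^k\le N^{O(1)}2^{(2+(2\omega+5)/H)N/d}\le\frac{2^{(2+\eps)N/d}}{2N^2}.
\]
The circuit has $N^{O(1)}$ gates. Its coefficients have magnitude $2^{O(N)}$ and denominators dividing $2d$, and the displayed recursions compute them in polynomial time.
\end{proof}

\end{document}
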